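# Stability of Equivariant Convolutional Kernel Networks Through the Lens of Rescaled Pooling Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the deformation stability bound for group equivariant convolutional kernel networks (CKNs) in (Roy Chowdhury, 2024). Earlier proofs split the kernel of a commutator into pieces and apply Schur's test to each. We observe instead that a Gaussian pooling filter and its deformed version lie between the same two rescaled Gaussians, so the commutator is controlled by the difference of two known integrals. Patch extraction then needs no estimate of its own. The proof covers every dimension and every deformation with $\|\nabla\tau\|_\infty\le 1/2$, as well as the non-Gaussian filters allowed by the earlier argument. Its constants are explicit and grow linearly with the patch size.

## 1. Introduction

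Convolutional neural networks (CNNs) are expected to give similar outputs on an image and on a slightly warped copy of it. Mallat (2012) formulated this as a Lipschitz estimate under diffeomorphisms and proved it for the scattering transform. The same question arises for group equivariant CNNs (Cohen & Welling, 2016), whose layers also commute with rotations or reflections.

CKNs (Mairal, 2016) are a convenient model for this question. Each layer extracts patches, maps them into a reproducing kernel Hilbert space (RKHS), and pools the result. Bietti & Mairal (2019) proved their stability on $\mathbb R^d$ and on the roto-translation group. Roy Chowdhury (2024, Theorem 3.2) extended this to semi-direct products $\mathbb R^d\rtimes H$, where an $N$-layer representation satisfies

$$
\|\Phi_N(L_\tau x)-\Phi_N(x)\|\le\Big(C_1(1+N)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_N}\|\tau\|_\infty\Big)\|x\|. \tag{1}
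$$

That proof imports its analytic estimates from Bietti & Mairal and from Mallat. In this paper we prove (1) from the definitions, using calculus and the inequalities of Minkowski and Young.

**Contributions.**

- We bound the commutator of pooling and deformation by squeezing the filter between two rescalings of itself (Lemma 3.1). For Gaussian pooling this step uses no derivative or decay estimate.
- We treat patch extraction and the final translation term with one inequality, which compares two deformations of a pooled signal (Lemma 3.2).
- We deduce (1) with $C_1$ linear in the patch size $\kappa$, where the bound of Bietti & Mairal grows as $\kappa^{d+1}$. Our $C_2$ is half the value stated by Roy Chowdhury (Theorem 3.3).

### 1.1. Related works

The existing proof of (1) rests on (Bietti & Mairal, 2019, Lemma 5 and Appendix C.4), which adapts (Mallat, 2012, Lemma E.1). There, patch shift and pooling are combined into one integral operator, whose kernel is split into two parts. The row and column integrals of each part are then estimated for Schur's test. A third Schur test gives the translation term (Mallat, 2012, Lemma 2.11).

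The shortest related argument we know is that of Qiu et al. (2018, Lemma 3.2), for planar CNNs with locally supported filters and $\|\nabla\tau\|_\infty<1/5$. It also splits the kernel in two and applies Schur's test twice, as does the recent one-dimensional pooling estimate of Chung (2026, Lemma 4.9). In our proof the error is dominated pointwise by an ordinary convolution, whose mass in the Gaussian case is read off by scaling. No row or column integral of a deformed kernel has to be estimated, and the patch never enters a kernel.

Several ingredients are inherited, although we prove them all. The substitution that opens Lemma 3.1 is Mallat's. Lemma 2.1 and the induction over layers are due to Bietti & Mairal. The reduction from the group to $\mathbb R^d$ follows them and Roy Chowdhury. Lemma 3.2 is a two-deformation form of Mallat's Lemma 2.11, proved by the usual integration along a segment.

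Comparing a monotone radial kernel with its rescalings is a familiar device for continuum limits of point clouds (García Trillos & Slepčev, 2016), though we have not seen it used for this commutator. Our bound for non-radial filters resembles condition (A1) of Keriven et al. (2020).

## 2. Group Equivariant CKNs

Let $H$ be a second countable locally compact group acting continuously on $\mathbb R^d$ by orthogonal matrices. The group $G=\mathbb R^d\rtimes H$ has product $(u,\eta)(v,\eta')=(u+\eta v,\eta\eta')$ and left Haar measure $du\,d\eta$. Examples are $\mathbb R^d$, $SE(d)$ and $E(d)$. Signals belong to $L^2(G,\mathcal H)$, where $\mathcal H$ is a separable real Hilbert space. Layer $k$ consists of three operators.

**Patch extraction operator.** Given a patch $\hat S_k\subset\mathbb R^d$ with a probability measure $\mu_k$, let

$$
P_kx(u,\eta)=\big(x(u+\eta c,\eta)\big)_{c\in\hat S_k}\in\mathcal P_k:=L^2(\mu_k,\mathcal H_{k-1}).
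$$

By Fubini's theorem, $P_k$ is a linear isometry.

**Kernel mapping operator.** Let $k_k(t)=\sum_{i\ge0}\beta_it^i$, with $\beta_i\ge0$, $k_k(1)=1$ and $k_k'(1)\le1$. Let $\varphi_k:\mathcal P_k\to\mathcal H_k$ be the feature map of the kernel

$$
K_k(z,z')=\|z\|\|z'\|\,k_k\Big(\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big),
$$

taken to be zero if $z$ or $z'$ is zero. Set $M_kx=\varphi_k\circ x$.

**Lemma 2.1.** *The operator $M_k$ preserves norms and is non-expansive.*

*Proof.* For $|t|\le1$ we have $1-t^i\le i(1-t)$. Hence $1-k_k(t)\le k_k'(1)(1-t)\le1-t$, that is, $k_k(t)\ge t$. So $K_k(z,z')\ge\langle z,z'\rangle$, with equality when $z=z'$. Expanding the squares gives $\|\varphi_k(z)-\varphi_k(z')\|\le\|z-z'\|$. ∎

**Pooling operator.** For a function $h$ on $\mathbb R^d$ write $h_\sigma(z)=\sigma^{-d}h(z/\sigma)$. Pooling with filter $h_k$ at scale $\sigma_k>0$ is

$$
A_kx(u,\eta)=\int_{\mathbb R^d}(h_k)_{\sigma_k}(z)\,x(u+\eta z,\eta)\,dz.
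$$

Each filter $h$ has $\|h\|_1\le1$ and an integrable weak gradient, and is of one of two types:

- **(R)** $h$ is a non-negative, non-increasing function of $|z|$;
- **(D)** $h$ is $C^1$ and $|\nabla h(z)|\le B(1+|z|)^{-d-2}$ for some $B$.

The standard choice, the Gaussian, is of type (R). Type (D) is included so that we also cover all filters with the decay used by Mallat and by Bietti & Mairal. Young's inequality (Appendix A) gives $\|A_k\|\le1$.

**Multilayer representation.** We study

$$
\Phi_N(x)=A_NM_NP_N\cdots A_1M_1P_1A_0x.
$$

The facts above give $\|\Phi_N(x)\|\le\|x\|$. Each operator commutes with the left translations $L_gx=x(g^{-1}\,\cdot)$, so $\Phi_N$ is $G$-equivariant.

We have made explicit two conventions on which the proof in (Roy Chowdhury, 2024) relies: the input layer is $x_0=A_0x$, and $H$ preserves lengths. Appendix B shows that (1) fails if either is dropped.

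## 3. Stability Analysis of Equivariant CKNs

Let $\tau:\mathbb R^d\to\mathbb R^d$ be bounded and $C^1$, with $\varepsilon:=\|\nabla\tau\|_\infty\le1/2$. It acts on signals by

$$
L_\tau x(u,\eta)=x(u-\tau(u),\eta).
$$

Put $a=1-\varepsilon$ and $b=1+\varepsilon$. The map $\psi=\mathrm{id}-\tau$ is bijective by the contraction principle, and the singular values of $\nabla\psi$ lie in $[a,b]$. Thus $\psi$ is a diffeomorphism, and with $J=|\det\nabla\psi|$ we have

$$
a|v-u|\le|\psi(v)-\psi(u)|\le b|v-u|,\qquad a^d\le J\le b^d,\qquad \|L_\tau\|\le a^{-d/2}. \tag{2}
$$

The last bound is the change of variables formula.

Only the case $\varepsilon\le1/(4d)$ will need an argument. In that case $a^d\ge1-d\varepsilon\ge3/4$, so $\|L_\tau\|\le2$. In the next two lemmas signals live on $\mathbb R^d$, and

$$
Ax(u)=\int h_\sigma(v-u)\,x(v)\,dv.
$$

We write $[S,T]=ST-TS$.

**Lemma 3.1 (Pooling almost commutes with deformation).** *If $\varepsilon\le1/(4d)$, then*

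$$
\|[A,L_\tau]\|\le2\gamma(h)\,\varepsilon,
$$

*where $\gamma(h)=6d$ for type (R), and $\gamma(h)$ depends only on $d$ and $B$ for type (D).*

*Proof.* Substituting $\psi(v)$ for the integration variable in $Ax(\psi(u))$ gives, for almost every $u$,

$$
[A,L_\tau]x(u)=\int\big(h_\sigma(z)-J(v)h_\sigma(z')\big)\,L_\tau x(v)\,dv,
$$

where $z=v-u$ and $z'=\psi(v)-\psi(u)$. By Young's inequality and $\|L_\tau\|\le2$, it suffices to bound the bracket in absolute value by a function $w(z)$ with $\|w\|_1\le\gamma(h)\varepsilon$.

*Type (R).* By (2) and monotonicity, both $h_\sigma(z)$ and $J(v)h_\sigma(z')$ lie between $a^dh_\sigma(bz)$ and $b^dh_\sigma(az)$. We can therefore take

$$
w(z)=b^dh_\sigma(az)-a^dh_\sigma(bz),\qquad \|w\|_1\le(b/a)^d-(a/b)^d.
$$

Since $\lambda:=(a/b)^d\ge1-2d\varepsilon\ge1/2$, the right side is $(1-\lambda)(1+1/\lambda)\le6d\varepsilon$.

*Type (D).* Since $|z'-z|\le\varepsilon|z|$, every point between $z$ and $z'$ has norm at least $|z|/2$. The mean value theorem gives $|h_\sigma(z')-h_\sigma(z)|\le\varepsilon q_\sigma(z)$, where $q(z)=B|z|(1+|z|/2)^{-d-2}$ is integrable. By (2), $|J-1|\le2d\varepsilon$ and $J\le2$. Take $w=2\varepsilon(q_\sigma+d|h_\sigma|)$ and $\gamma(h)=2\|q\|_1+2d$. ∎

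**Lemma 3.2 (Two deformations of a pooled signal).** *If $\tau$ and $\rho$ are $C^1$ maps whose gradients have norm at most $1/(4d)$, then*

$$
\|(L_\tau-L_\rho)A\|\le\frac{2\|\nabla h\|_1}{\sigma}\,\|\tau-\rho\|_\infty.
$$

*Proof.* By density we may take $x$ to be $C^1$ with compact support. Then $Ax$ is $C^1$. Integrating by parts, its derivative at $u$ in any unit direction has norm at most

$$
m(u)=\int|\nabla h_\sigma(z)|\,\|x(u+z)\|\,dz.
$$

Young's inequality gives $\|m\|\le\sigma^{-1}\|\nabla h\|_1\|x\|$. Integrating along the segment from $u-\rho(u)$ to $u-\tau(u)$ gives

$$
\|(L_\tau-L_\rho)Ax(u)\|\le\|\tau-\rho\|_\infty\int_0^1L_{t\tau+(1-t)\rho}\,m(u)\,dt.
$$

Take $L^2$ norms and use $\|L_{t\tau+(1-t)\rho}\|\le2$. ∎

**Theorem 3.3 (Stability bound).** *Suppose that $\|\nabla\tau\|_\infty\le1/2$ and $\sup_{c\in\hat S_k}|c|\le\kappa\sigma_{k-1}$ for $1\le k\le N$. Then (1) holds for every $x\in L^2(G,\mathcal H_0)$, with*

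$$
C_1=\max\Big\{4d(1+2^{d/2}),\ \max_{0\le k\le N}2\big(\gamma(h_k)+\kappa\|\nabla h_k\|_1\big)\Big\},\qquad C_2=2\|\nabla h_N\|_1.
$$

*Proof.* All the operators act separately on each slice $x(\cdot,\eta)$. On that slice the network is a CKN on $\mathbb R^d$ with patches $\eta\hat S_k$ and filters $h_k\circ\eta^{-1}$. As $\eta$ is orthogonal, the hypotheses and constants are unchanged. It is therefore enough to prove (1) on $\mathbb R^d$, then square it and integrate over $\eta$.

If $\varepsilon>1/(4d)$, then by (2) the left side of (1) is at most $(1+2^{d/2})\|x\|\le C_1\varepsilon\|x\|$. So assume $\varepsilon\le1/(4d)$.

For any signal $f$, the entry of $[P_k,L_\tau]f(u)$ indexed by $c\in\hat S_k$ is

$$
f(u+c-\tau(u+c))-f(u+c-\tau(u))=(L_\tau-L_\rho)f(u+c),\qquad\rho=\tau(\cdot-c).
$$

Here $\|\tau-\rho\|_\infty\le\varepsilon\kappa\sigma_{k-1}$. Applying Lemma 3.2 and taking the mean square over $c$ gives $\|[P_k,L_\tau]A_{k-1}\|\le2\kappa\|\nabla h_{k-1}\|_1\varepsilon$. Together with Lemma 3.1, this yields

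$$
\|[P_kA_{k-1},L_\tau]\|\le\|P_k[A_{k-1},L_\tau]\|+\|[P_k,L_\tau]A_{k-1}\|\le C_1\varepsilon. \tag{3}
$$

Let $y_0=x$ and $y_k=M_kP_kA_{k-1}y_{k-1}$, so that $\|y_k\|\le\|x\|$. Define $y_k'$ in the same way from $y_0'=L_\tau x$, and put $e_k=\|y_k'-L_\tau y_k\|$. The pointwise operator $M_k$ commutes with $L_\tau$ and is non-expansive, so (3) gives

$$
e_k\le\|P_kA_{k-1}y'_{k-1}-L_\tau P_kA_{k-1}y_{k-1}\|\le e_{k-1}+C_1\varepsilon\|x\|.
$$

Since $e_0=0$, we get $e_N\le NC_1\varepsilon\|x\|$. Finally,

$$
\Phi_N(L_\tau x)-\Phi_N(x)=A_N(y_N'-L_\tau y_N)+[A_N,L_\tau]y_N+(L_\tau-I)A_Ny_N.
$$

The first term has norm at most $NC_1\varepsilon\|x\|$. The second has norm at most $C_1\varepsilon\|x\|$ by Lemma 3.1. The third has norm at most $C_2\sigma_N^{-1}\|\tau\|_\infty\|x\|$ by Lemma 3.2 with $\rho=0$. Adding the three bounds gives (1). ∎

Roy Chowdhury states (1) with $C_2=2^2\|\nabla h_N\|$, where we read the norm as the $L^1$ norm, as in Bietti & Mairal. Theorem 3.3 implies that statement in every dimension.

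The constants do not depend on $H$, the kernels or the scales $\sigma_k$. For example, Gaussian pooling on $SE(2)$ has $\|\nabla h\|_1=\sqrt{\pi/2}$, which gives

$$
C_1=24+\sqrt{2\pi}\,\kappa,\qquad C_2=\sqrt{2\pi}.
$$

## 4. Global Pooling and Functions in the RKHS

The usual consequences follow directly. Write $R$ for the right side of (1).

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.3.*

1. *If $T$ is a non-expansive map on $L^2(G,\mathcal H_N)$ commuting with every $L_g$, then $\|L_gT\Phi_N(L_\tau x)-T\Phi_N(L_gx)\|\le R$ for all $g\in G$.*
2. *If $f(x)=\langle\xi,\Phi_N(x)\rangle$, then $|f(L_\tau x)-f(x)|\le\|\xi\|R$.*

*Proof.* For the first claim, $T\Phi_N(L_gx)=L_gT\Phi_N(x)$ and $L_g$ is an isometry. The second is the Cauchy–Schwarz inequality. ∎

The first claim covers global pooling over a compact $H$. The second covers every function in the RKHS of the kernel $\langle\Phi_N(x),\Phi_N(x')\rangle$.

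## 5. Conclusion and Future Work Directions

The stability bound follows from two facts. A deformation changes a pooling filter by no more than the gap between two nearby rescalings. A pooled signal changes little under displacements that are small compared with the pooling scale. The first fact handles pooling, and the second handles both patches and translations.

Roy Chowdhury (2024) also gives a characterization of equivariance and outlines an extension of stability to compact Lie groups. These are separate from the theorem proved here, and we do not treat them. Since the squeezing argument uses only distances and volumes, it would be natural to try it for radial pooling on spheres and other homogeneous spaces.

## A. Classical Tools

Minkowski's integral inequality states that $\|\int F(\cdot,t)\,dt\|_{L^2}\le\int\|F(\cdot,t)\|_{L^2}\,dt$ for measurable $F\ge0$. Because translations preserve the $L^2$ norm, it gives Young's inequality in the form used above: for $w\in L^1(\mathbb R^d)$ and $y\in L^2(\mathbb R^d,\mathcal H)$,

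$$
\Big\|\int|w(z)|\,\|y(\cdot+z)\|_{\mathcal H}\,dz\Big\|_{L^2}\le\|w\|_1\|y\|.
$$

## B. Further Details on the Two Conventions

The following examples are not used in the proof. They show that the conventions of Section 2 are needed for (1) to be true. Both use $d=1$ and Gaussian pooling.

**The initial pooling cannot be dropped.** Take $H$ trivial, $N=1$, $\mathcal H_0=\mathbb C\cong\mathbb R^2$, and $\hat S_1=[-1,1]$ with the uniform measure. For $k_1(t)=(1+t^2)/2$ we may take

$$
\varphi_1(z)=2^{-1/2}\big(\|z\|,\ z\otimes z/\|z\|\big).
$$

Let $\Pi$ be the orthogonal projection of $\mathcal P_1$ onto the real plane $\mathbb C e^{i\omega c}$. The unit vector $\ell=(0,\Pi/\sqrt2)$ satisfies $\langle\ell,\varphi_1(z)\rangle=\|\Pi z\|^2/(2\|z\|)$.

Let $x(u)=e^{i\omega u}\mathbf 1_{[-2,2]}(u)$. Let $\tau=\varepsilon\theta$ with $0<\varepsilon\le1/2$, where $\theta$ is a fixed bounded $C^1$ function with $|\theta'|\le1$ and $\theta(u)=u$ on $[-4,4]$. Then $\langle\ell,M_1P_1x\rangle\ge\frac12\mathbf 1_{[-1,1]}$.

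The signal $L_\tau x$ has frequency $(1-\varepsilon)\omega$ on its support. By the Riemann–Lebesgue lemma and dominated convergence, $\langle\ell,M_1P_1L_\tau x\rangle\to0$ in $L^2$ as $\omega\to\infty$. Hence

$$
\liminf_{\omega\to\infty}\|A_1M_1P_1L_\tau x-A_1M_1P_1x\|\ge\tfrac12\|A_1\mathbf 1_{[-1,1]}\|>0.
$$

This lower bound is independent of $\varepsilon$, while the right side of (1) is $O(\varepsilon)$ uniformly in $\omega$.

**Arbitrary linear actions cannot be allowed.** Let $H=2^{\mathbb Z}$ act by dilations, so that left Haar measure on the slice $\eta$ is $du/\eta$. Choose $f\in L^2(\mathbb R)$ whose output $F$ under the network on $\mathbb R$ is non-zero. For $s\in H$, let $x(u,s)=f(u/s)$ and let $x$ vanish on the other slices. Then $\|x\|=\|f\|$. For a constant deformation $\tau=t\ne0$,

$$
\|\Phi_N(L_\tau x)-\Phi_N(x)\|=\|F(\cdot-t/s)-F\|\longrightarrow\sqrt2\,\|F\|\qquad(s\to0).
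$$

This contradicts (1) when $|t|$ is small.
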